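# ON THE TRANSITION ZONE IN SEEPAGE PROBLEMS WITH A DISCONTINUOUS LAW AND A LIMITING GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract** — We consider the seepage problem

$$-\operatorname{div}\sigma=f,\qquad \sigma\in\partial W(\nabla u),$$

for an isotropic law of power growth in which the speed jumps from $0$ to $\vartheta>0$ at a limiting gradient $\beta>0$. The variational formulation fills in the jump, and we ask when the transition zone $\{0<|\sigma|<\vartheta\}$ has positive measure. For plane flows without sources, $(\vartheta/|\sigma|-1)^+$ is shown to be a convex function of the pressure on almost every streamline. In a piecewise smooth plane domain with Dirichlet and semipermeable boundary arcs, the zone is null for all sources carried by interior compact sets of zero length if and only if the boundary arcs have no point of positive curvature. This covers every polygon. In dimensions three and higher, for Darcy's law above the threshold, we construct a source-free flow with a compactly enclosed transition zone, which is impossible in the plane.

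**2020 Mathematics Subject Classification:** 76S05; 35J70; 35J87; 49J45.

**Keywords:** seepage, limiting gradient, discontinuous law, variational inequality of the second kind, regularization, optimal design.

## 1. Introduction

This paper concerns the stationary seepage problem to which Badriev, Zadvornov and Ismagilov [3] apply their method of iterative regularization. The liquid is at rest where the pressure gradient is below $\beta$, and its speed exceeds $\vartheta$ where the gradient is above $\beta$. Following the variational approach of [17], the problem is posed as an inequality of the second kind. This changes the law: at the gradient $\beta$, all speeds between $0$ and $\vartheta$ become admissible. We ask whether the solution uses these added speeds, and we call the set where it does the *transition zone*.

Particular plane flows, some with regions of constant gradient modulus, have been computed by hodograph and jet methods (see [4, 11]). The same question arises in optimal design, where the transition zone is the homogenized region of Kohn and Strang [14]. For two conducting materials and a uniform source, absence of homogenization forces the domain to be a ball, under regularity and connectedness assumptions [6, 20]. Designs without homogenization are known for radial data (see [12]), and their existence for thin torsion rods is discussed in [2]. The regularity theory of very degenerate equations [7] concerns gradients above the threshold and does not determine the speed at the threshold. We know of no earlier result excluding the transition zone for arbitrary configurations of wells.

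Our main tool is a convexity property of plane source-free flows (Theorem 3.1). We apply it to piecewise smooth plane domains and to sources carried by interior compact sets of zero length. Almost every point of the transition zone then lies on a normal to the boundary drawn from a point of positive curvature (Theorem 4.1). Conversely, near any such point a suitable weak well produces a zone of positive area (Theorem 4.2). Thus the added speeds are never needed in a polygon, while in every bounded smooth domain they are needed for some wells. We also obtain classical solutions of the Kohn–Strang problem for such sources in polygons. Section 5 shows that the local plane result fails in higher dimensions.

Throughout, both one-sided values $0$ and $\vartheta$ count as belonging to the original law. We do not claim that the set where the speed equals $\vartheta$ is null.

## 2. The variational inequality and its regularization

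Let $\Omega\subset R^m$ be a bounded Lipschitz domain with boundary $\Gamma=\Gamma_0\cup\Gamma_1$, where $\operatorname{mes}\Gamma_0>0$ and $\Gamma_1$ may be empty. For $1<p<\infty$ put $p'=p/(p-1)$ and

$$V=\{v\in W^{1,p}(\Omega): v=0\text{ on }\Gamma_0\},\qquad M=\{v\in V: v\ge0\text{ on }\Gamma_1\}.$$

The law $S$, written $g(\xi^2)\xi$ in [3], vanishes on $[0,\beta]$, is continuous and strictly increasing on $(\beta,\infty)$, and satisfies

$$S(\beta+0)=\vartheta,\qquad c_1\xi^{p-1}\le S(\xi)\le c_2\xi^{p-1}\quad\text{for }\xi>\beta,\tag{1}$$

with $\beta,\vartheta,c_1,c_2>0$. This includes all laws of [3] with $\beta,\vartheta>0$. After a change of units, **we assume $\beta=\vartheta=1$**.

Let $W(a)=\int_0^{|a|}S(\xi)\,d\xi$. The subdifferential $\partial W(a)$ is a single point if $|a|\ne1$, and is $\{ta:0\le t\le1\}$ if $|a|=1$. The conjugate function is $W^*(b)=|b|+H(|b|)$, where $H$ is convex, zero on $[0,1]$ and positive on $(1,\infty)$. The function $W^*$ is differentiable at every $b\neq0$.

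The inequality of [3] is equivalent to minimizing $\int_\Omega W(\nabla u)\,dx-\langle f,u\rangle$ over $M$, where $f\in V^*$. By subdifferential calculus [8], $u\in M$ is a solution exactly when some $\sigma\in L^{p'}(\Omega)^m$ satisfies

$$\sigma\in\partial W(\nabla u)\ \text{ a.e.},\qquad \int_\Omega\sigma\cdot\nabla(\eta-u)\,dx\ge\langle f,\eta-u\rangle\quad\forall\eta\in M.\tag{2}$$

We call $\sigma$ a *flux*; the seepage velocity is $-\sigma$. The subgradient inequality gives two standard facts. A flux of one solution belongs to $\partial W(\nabla\tilde u)$ for every solution $\tilde u$. If some solution vanishes on $\Gamma$, every flux minimizes $\int_\Omega W^*(\sigma)\,dx$ among fields with the same divergence in $\Omega$.

A *flow* in an open set $U$ is a pair $(u,\sigma)$ with $u\in W^{1,p}_{loc}(U)$, $\sigma\in\partial W(\nabla u)$ and $\operatorname{div}\sigma=0$. We write

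$$q=|\nabla u|,\qquad s=|\sigma|,\qquad \tau=\sigma/s,\qquad T=\{0<s<1\}.$$

Until Section 5 we take $m=2$ and put $(a_1,a_2)^\perp=(-a_2,a_1)$. The outer normal to $\Gamma$ is $\nu$. The curvature $\kappa$ of $\Gamma$ is taken positive for a disk.

By smoothing $S$, choose functions $S_\varepsilon\in C^\infty[0,\infty)$ with the following properties:

- $S_\varepsilon'>0$, and $S_\varepsilon(\xi)\to S(\xi)$ as $\varepsilon\to0$ for $\xi\ne1$;
- $S_\varepsilon(\xi)=\varepsilon\xi$ on $[0,1/2]$, and $S_\varepsilon$ is a multiple of $\xi^{p-1}$ for large $\xi$;
- $c\xi^{p-1}-C\le S_\varepsilon(\xi)\le C(1+\xi^{p-1})$ uniformly in $\varepsilon$.

The corresponding functions $W_\varepsilon,W_\varepsilon^*$ converge locally uniformly to $W,W^*$. Solutions of

$$\operatorname{div}\sigma_\varepsilon=0,\qquad\sigma_\varepsilon=\nabla W_\varepsilon(\nabla u_\varepsilon),\tag{3}$$

are smooth in the interior and up to smooth boundary arcs on which they vanish [15, 16].

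In the next two lemmas, $\omega$ is either a disk or the intersection of $\Omega$ with a small disk centred at a smooth point of $\Gamma$. In the first case $\Gamma'=\emptyset$. In the second, $\Gamma'$ is the part of $\Gamma$ inside that disk.

**Lemma 2.1.** *Let $(u,\sigma)$ be a flow in $\omega$ with $u\in W^{1,p}(\omega)$ and $u=0$ on $\Gamma'$. For a sequence $\varepsilon\to0$ there are solutions of (3), vanishing on $\Gamma'$, such that:*

1. *$u_\varepsilon\rightharpoonup\tilde u$ in $W^{1,p}$ and $\sigma_\varepsilon\rightharpoonup\sigma$ in $L^{p'}$, where $(\tilde u,\sigma)$ is a flow;*
2. *$\nabla u_\varepsilon\to\nabla u$ in $L^p(\{\sigma\ne0\})$ and $\sigma_\varepsilon\to\sigma$ in $L^{p'}(\omega\setminus T)$;*
3. *$(1-s_\varepsilon)^+\rightharpoonup(1-s)^+$ and $h(\nabla u_\varepsilon)s_\varepsilon q_\varepsilon\rightharpoonup h(\nabla u)sq$ in $L^1$, for every bounded continuous $h$.*

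*Proof.* Let $V_\omega$ consist of the functions in $W^{1,p}(\omega)$ that vanish on $\Gamma'$, or have mean zero if $\Gamma'=\emptyset$. Let $u_\varepsilon$ minimize $\int_\omega(W_\varepsilon(\nabla v)-\sigma\cdot\nabla v)\,dx$ over $V_\omega$. Then

$$\int_\omega(\sigma_\varepsilon-\sigma)\cdot\nabla v\,dx=0\quad\forall v\in V_\omega.\tag{4}$$

Put $E_\varepsilon(a,b)=W_\varepsilon(a)+W_\varepsilon^*(b)-a\cdot b\ge0$. Since $E_\varepsilon(\nabla u_\varepsilon,\sigma_\varepsilon)=0$, relation (4) gives

$$\int_\omega\big(E_\varepsilon(\nabla u_\varepsilon,\sigma)+E_\varepsilon(\nabla u,\sigma_\varepsilon)\big)dx=\int_\omega E_\varepsilon(\nabla u,\sigma)\,dx\to0.$$

Also $|\nabla u_\varepsilon|^p\le C(1+s^{p'}+E_\varepsilon(\nabla u_\varepsilon,\sigma))$, so $q_\varepsilon^p$ and $s_\varepsilon^{p'}$ are equi-integrable. Along a subsequence both terms on the left tend to zero a.e., and Vitali's theorem yields

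$$\operatorname{dist}(\nabla u_\varepsilon,\partial W^*(\sigma))\to0\ \text{ in }L^p,\qquad \operatorname{dist}(\sigma_\varepsilon,\partial W(\nabla u))\to0\ \text{ in }L^{p'}.\tag{5}$$

By convexity, weak limits satisfy $\nabla\tilde u\in\partial W^*(\sigma)$ and $\tilde\sigma\in\partial W(\nabla u)$.

We show that $\tilde\sigma=\sigma$ by an argument related to [19]. The two fields are nonnegative multiples of $\nabla u$, and $|\tilde\sigma-\sigma|\le1$. Hence $(\tilde\sigma-\sigma)^\perp=\nabla w$ for a Lipschitz function $w$ with $(\sigma+\tilde\sigma)\cdot\nabla w=0$. By (4), $w$ is constant on $\partial\omega\setminus\Gamma'$, and we take this constant to be zero. Then $w^2u\in W_0^{1,p}(\omega)$, so

$$0=\int_\omega(\sigma+\tilde\sigma)\cdot\nabla(w^2u)\,dx=\int_\omega w^2|\sigma+\tilde\sigma|\,q\,dx.$$

Thus $w=0$, and hence $\nabla w=0$, a.e. on $\{\sigma+\tilde\sigma\ne0\}$. On the complement both fields vanish. This proves assertion 1.

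Where $q=1$, (5) gives $\sigma_\varepsilon=t_\varepsilon\nabla u+o(1)$ in $L^{p'}$, with $0\le t_\varepsilon\le1$. Therefore $t_\varepsilon\rightharpoonup s$, and the convergence is strong where $s\in\{0,1\}$. Together with (5), this proves assertion 2 and the first part of assertion 3. The second part follows by treating $\{\sigma=0\}$ and $\{\sigma\ne0\}$ separately. $\square$

**Lemma 2.2.** *Consider a solution of (3) in $\omega$ that vanishes on $\Gamma'$, and omit the index $\varepsilon$. Where $q>0$, put $\tau=(\cos\theta,\sin\theta)$, $n=\tau^\perp$ and $Z=(\nabla\theta)^\perp$. Then*

$$\partial_\tau s=-s\,\partial_n\theta,\qquad\partial_nq=q\,\partial_\tau\theta,\qquad Z=\frac{\partial_\tau s}{s}\,\tau+\frac{\partial_nq}{q}\,n,\tag{6}$$

$$\operatorname{div}Z=0,\qquad Z\cdot\nabla s\ge0,\qquad Z\cdot\nu=-\kappa\ \text{ on }\Gamma'.\tag{7}$$

*If $\kappa\ge0$ on $\Gamma'$ and a smooth function $\eta$ vanishes near $\partial\omega\setminus\Gamma'$, then*

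$$\int_{\{q>0\}}\eta^2sq|Z|^2dx\le4\int_\omega sq|\nabla\eta|^2dx.\tag{8}$$

*Proof.* Relations (6) express $\operatorname{div}(s\tau)=0$ and $\operatorname{curl}(q\tau)=0$. They imply (7), because $\nabla s=S_\varepsilon'(q)\nabla q$ and $\tau=\pm\nu$ on $\Gamma'$. They also give

$$\operatorname{div}(sqZ)=Z\cdot\nabla(sq)\ge sq|Z|^2.$$

The field $sqZ=(\sigma_1\nabla\partial_2u-\sigma_2\nabla\partial_1u)^\perp$ is smooth. It vanishes on $\{q=0\}$, so its divergence vanishes a.e. there. Multiplying by $\eta^2$, integrating by parts and using the Cauchy–Schwarz inequality, we obtain (8). $\square$

## 3. The case of a plane flow without sources

Let $(u,\sigma)$ be a flow in $U\subset R^2$. In each disk of $U$ there is a stream function $\psi$ with $\nabla\psi=\sigma^\perp$. The functions $u$ and $\psi$ locally minimize $\int W(\nabla u)$ and $\int W^*(\nabla\psi)$.

Scalar minimizers of functionals with power growth are locally Hölder continuous, with bounds depending only on the growth constants and the Sobolev norm [10]. This applies to $u,\psi$, and uniformly to $u_\varepsilon,\psi_\varepsilon$. Since $W^*(b)>W^*(0)$ for $b\ne0$, truncation shows that $\psi$ satisfies the weak maximum and minimum principles.

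**Lemma 3.1.** *For almost every $c$, the set $\{\psi=c\}$ is an embedded one-dimensional topological manifold of locally finite length. Its components have arc-length parametrizations $\gamma$ for which $u\circ\gamma$ is locally absolutely continuous and, almost everywhere,*

$$\sigma(\gamma)\neq0,\qquad\gamma'=\tau(\gamma),\qquad(u\circ\gamma)'=q(\gamma)\ge1.$$

*Proof.* By a theorem of Ntalampekos [21], the first assertion holds for every continuous plane $W^{1,1}_{loc}$ function satisfying the maximum and minimum principles. We use the coarea formula [18]

$$\int Gs\,dx=\int dc\int_{\{\psi=c\}}G\,d\mathcal H^1.\tag{9}$$

It shows that $\sigma\ne0$ a.e. on almost every level set. Since $\operatorname{div}(h(\psi)\sigma)=0$ for all bounded continuous $h$, it also shows that the measure $\tau\,\mathcal H^1|_{\{\psi=c\}}$ is divergence-free for almost every $c$. Locally this measure is the rotated gradient of a function that is constant on each side of the curve. Hence $\tau$ is the unit tangent, with a fixed orientation.

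Finally, choose mollifications $u_j$ of $u$ with $\sum_j\int s|\nabla u_j-\nabla u|\,dx<\infty$ locally. By (9), the chain rule for $u_j$ passes to the limit on almost every level set. $\square$

Cover $U$ by countably many disks. Continuation along a chain of disks changes the stream function by a constant, and there are countably many chains. After discarding a null set of values in each disk, we can therefore join the curves of Lemma 3.1 into disjoint maximal curves, the *streamlines*. The words "almost every streamline" allow further null sets of values to be discarded.

By (9), the streamlines cover almost all of $\{\sigma\ne0\}$. Since $u$ is locally bounded and grows along them at rate at least one, each streamline leaves every compact subset of $U$ at both ends.

**Theorem 3.1.** *Let $(u,\sigma)$ be a flow in an open set $U\subset R^2$. After a change of $\sigma$ on a null set, almost every streamline has the following properties. The function*

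$$\rho=(1/s-1)^+$$

*is a convex function of $u$ along it, and every arc on which $\rho>0$ is straight.*

*Proof.* Both properties are local. Fix a disk $\omega\Subset U$ and apply Lemma 2.1. Since $\nabla\tilde u=\nabla u$ a.e. on $\{\sigma\ne0\}$, the difference $\tilde u-u$ is constant along almost every streamline in $\omega$. We may thus assume $u=\tilde u$. With suitable additive constants, the maps $X_\varepsilon=(u_\varepsilon,\psi_\varepsilon)$ converge locally uniformly to $X=(u,\psi)$. Their Jacobians are $s_\varepsilon q_\varepsilon$.

*Step 1. Local coordinates.* Let $x_0$ lie on a level set $\{\psi=c\}$ as in Lemma 3.1. By the Schoenflies theorem, $x_0$ has a Jordan neighbourhood $D\Subset\omega$ such that $\overline D\cap\{\psi=c\}$ is one arc, meeting $\partial D$ only at its ends. The function $u$ strictly increases on this arc. Hence $X|_{\partial D}$ avoids $X(x_0)$ and meets the horizontal half-line to the right of $X(x_0)$ exactly once. Its winding number about $X(x_0)$ is therefore at most one.

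Choose an open square $R$, with sides parallel to the axes and centre $X(x_0)$, whose closure misses $X(\partial D)$. For small $\varepsilon$, the degree of $X_\varepsilon|_D$ over $R$ is constant and at most one, and $X_\varepsilon(x_0)\in R$.

The nonconstant function $u_\varepsilon$ solves $\operatorname{div}(k\nabla u_\varepsilon)=0$ with the smooth positive coefficient $k=s_\varepsilon/q_\varepsilon$. By the Hartman–Wintner theorem [13], its leading nonconstant term at any point is $\operatorname{Re}(az^j)$, with $a\ne0$ and $j\ge1$. The leading term of $\psi_\varepsilon$ is then a positive multiple of $\operatorname{Im}(az^j)$, so $X_\varepsilon$ has local index $j$. It follows that the degree is one and that $X_\varepsilon$ is a diffeomorphism of $D\cap X_\varepsilon^{-1}(R)$ onto $R$.

Lemma 2.1 now gives $\int_D\phi(X)sq\,dx=\int_R\phi\,dy$ for $\phi\in C_c(R)$. On the other hand, by (9) and Lemma 3.1,

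$$\int_DG\,sq\,dx=\int\sum_{x\in D,\ X(x)=y}G(x)\,dy\tag{10}$$

for Borel $G\geq 0$. Thus almost every $y\in R$ has exactly one preimage $Y(y)$ in $D$. Since $X(\partial D)$ misses $\overline R$, the image of each streamline arc in $D\cap X^{-1}(R)$ crosses all of $R$. So for almost every $y_2$ there is just one such arc, namely $Y(\cdot,y_2)$.

*Step 2. A differential inequality.* We use $y=X_\varepsilon(x)$ as independent variables, as in gas dynamics [5]. Then $\partial_\tau=q_\varepsilon\partial_1$ and $\partial_n=s_\varepsilon\partial_2$. Put $\xi_\varepsilon=S_\varepsilon^{-1}(1)$, so that $\xi_\varepsilon\to1$, and define

$$A_\varepsilon=\int_1^{s_\varepsilon}\frac{S_\varepsilon^{-1}(r)}{r^2}\,dr,\qquad B_\varepsilon=\int_{\xi_\varepsilon}^{q_\varepsilon}\frac{S_\varepsilon(r)}{r^2}\,dr.$$

Both are increasing functions of $s_\varepsilon$ and vanish at $s_\varepsilon=1$. Relations (6) become

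$$\partial_2\theta_\varepsilon=-\partial_1A_\varepsilon,\qquad\partial_1\theta_\varepsilon=\partial_2B_\varepsilon.\tag{11}$$

Hence $\partial_1^2A_\varepsilon+\partial_2^2B_\varepsilon=0$. For every smooth nonincreasing $\chi$, it follows that

$$\partial_1(\chi(s_\varepsilon)\partial_1A_\varepsilon)+\partial_2(\chi(s_\varepsilon)\partial_2B_\varepsilon)\le0.$$

Letting $\chi$ tend to the indicator of $(-\infty,1)$ gives the Kato-type inequality $\partial_1^2A_\varepsilon^-+\partial_2^2B_\varepsilon^-\ge0$, where $a^-=\max(-a,0)$. In the original variables,

$$\int_D\big[(\partial_1^2\phi)(X_\varepsilon)A_\varepsilon^-+(\partial_2^2\phi)(X_\varepsilon)B_\varepsilon^-\big]s_\varepsilon q_\varepsilon\,dx\ge0,\qquad0\le\phi\in C_c^\infty(R).\tag{12}$$

*Step 3. Convexity.* Where $s_\varepsilon\le1$, the definitions give

$$q_\varepsilon^2(1-s_\varepsilon)\le s_\varepsilon q_\varepsilon A_\varepsilon^-\le\xi_\varepsilon^2(1-s_\varepsilon),\qquad 0\le s_\varepsilon q_\varepsilon B_\varepsilon^-\le S_\varepsilon(q_\varepsilon)(1-q_\varepsilon/\xi_\varepsilon).$$

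The last expression tends to zero uniformly for $q_\varepsilon\le\xi_\varepsilon$. Along a subsequence, $s_\varepsilon q_\varepsilon A_\varepsilon^-$ converges weakly-* to a bounded function $\varpi\ge0$. By Lemma 2.1, $\varpi=(1-s)^+$ on $\{\sigma\ne0\}$.

Let $\mu$ be the image of $\varpi\,dx|_D$ under $X$. By (12), $\partial_1^2\mu\ge0$ in $R$. Equivalently,

$$\mu(\cdot+he_1)+\mu(\cdot-he_1)\ge2\mu\tag{13}$$

wherever the translates are defined.

By Lemma 3.1 and Fubini's theorem, $X(\{\sigma=0\})$ is a null set. By (10), the absolutely continuous part of $\mu$ therefore has density

$$\frac{(1-s)^+}{sq}\circ Y=\rho\circ Y.$$

An inequality between measures also holds between their absolutely continuous parts. So (13) yields $\partial_1^2(\rho\circ Y)\ge0$. For almost every $y_2$, the function $\rho\circ Y(\cdot,y_2)$ thus agrees a.e. with a convex function.

*Step 4. Straightness.* By Lemma 2.1 and (10), $h(\nabla u_\varepsilon\circ X_\varepsilon^{-1})$ converges weakly-* to $h(\nabla u\circ Y)$ for every bounded continuous $h$. Applying this to $h$ and $h^2$ gives convergence in $L^2(R)$. Along a subsequence, therefore, $\nabla u_\varepsilon\circ X_\varepsilon^{-1}\to\nabla u\circ Y$ a.e. In the variables $y$ we obtain

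$$\tau_\varepsilon\to\tau,\qquad B_\varepsilon\to B=\int_1^qS(r)r^{-2}dr\qquad\text{a.e. in }R.$$

Put $z_\varepsilon=\partial_1\theta_\varepsilon$. By (8), $q_\varepsilon z_\varepsilon$ is bounded in $L^2(R)$. Moreover,

$$\int_{R\cap\{q_\varepsilon<1/2\}}q_\varepsilon^{-2}dy\le\varepsilon\operatorname{mes}D.$$

Thus $z_\varepsilon$ is the sum of a sequence bounded in $L^2$ and a sequence tending to zero in $L^1$. We may assume $z_\varepsilon\rightharpoonup z$ in $L^1(R)$. Passing to the limit with the help of (11), we find

$$\partial_1\tau=z\tau^\perp,\qquad\partial_2\arctan B=\frac{z}{1+B^2}.$$

The second identity shows that $z=0$ a.e. on $\{B=0\}$, which contains $\{\rho>0\}$. By the first identity, on almost every horizontal line $\tau$ is constant on each interval where $\rho>0$.

Countably many neighbourhoods $D\cap X^{-1}(R)$ cover the level sets under consideration. Redefining $\sigma$ on a null set, by limits of averages along streamlines, completes the proof. $\square$

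A convex function that is positive at a point is nondecreasing from that point towards at least one end of its interval. Hence almost every point of $T$ begins a *terminal segment*. By this we mean a straight end part of a streamline on which $\rho$ is positive and nondecreasing towards the end. Such a segment lies in $T$ and leaves every compact subset of $U$. With (9), this gives the following.

**Corollary 3.1.** *If the transition zone of a plane flow in $U$ is contained, up to a null set, in a compact subset of $U$, then it has measure zero.*

## 4. Application to wells in a domain with a semipermeable boundary

Let $\Omega\subset R^2$ be a bounded Lipschitz domain, and let $\Gamma_0$ and $\Gamma_1$ be finite unions of $C^\infty$ arcs. Curvature is considered only at interior points of these arcs.

We call $f\in V^*$ a *system of wells* if there is a compact set $\Sigma\subset\Omega$ with $\mathcal H^1(\Sigma)=0$ such that $\langle f,\eta\rangle=0$ whenever $\eta$ vanishes near $\Sigma$. For $p>2$, finitely many point wells with arbitrary positions and rates form such a system. For $p\le2$, examples are the natural measures on self-similar Cantor sets of dimension in $(2-p,1)$, which belong to $V^*$ by Wolff's inequality [1].

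**Theorem 4.1.** *Let $f$ be a system of wells and let $(u,\sigma)$ satisfy (2). Then almost every point of $T$ lies on a segment of the transition zone that meets $\Gamma$ normally at a point where $\kappa>0$.*

*Proof.* Apply Theorem 3.1 in $U=\Omega\setminus\Sigma$. We prove the following claim for almost every streamline:

*Each terminal segment meets $\Gamma$ normally, $u$ tends to zero at its end, and $\kappa>0$ there unless $\rho$ is constant on the segment.*

The theorem follows from the claim. Indeed, if $\rho$ is constant on a terminal segment, convexity makes the whole streamline a terminal segment for its opposite end. Then $u$ tends to zero at both ends, contradicting its strict monotonicity.

*Step 1. Families of segments.* We parametrize the segments as is usual for transport rays [9]. Call a line regular if $u$ and $\psi$ are locally absolutely continuous on its part in $U$, with derivatives given a.e. by the representatives of $\nabla u$ and $\sigma^\perp$ from Theorem 3.1. Almost every horizontal or vertical line is regular.

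Using a countable dense set of regular lines, we cover the terminal segments by countably many families of the following form. After a rigid motion, the line $x_1=0$ is regular and the segments lie on the lines

$$\Lambda(t,\xi)=(t,\xi+tk(\xi)),\qquad\xi\in K,\quad|k|\le1.$$

Their parts with $|t|\le\delta$ lie in one disk of $U$, and their ends have $t>\delta$. On them $\tau=\iota d(\xi)$, where $d=(1,k)/\sqrt{1+k^2}$ and $\iota=\pm1$ is fixed. A segment with nonconstant $\rho$ is assigned to a family in which $\rho$ is strictly increasing near $t=0$.

Put $\Psi(\xi)=\psi(0,\xi)$. Since $\Psi$ is absolutely continuous, null subsets of $K$ may be discarded.

The segments are disjoint, so $k$ is Lipschitz with constant $1/\delta$. We extend it to $R^1$ with the same constant. For a countable dense set of regular values $|t|<\delta/2$, differentiate the identity $\psi(\Lambda(t,\xi))=\Psi(\xi)$ along $K$. For almost every $\xi\in K$ this gives

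$$\iota\,s(\Lambda(t,\xi))\,(1+tk'(\xi))=\Psi'(\xi)\sqrt{1+k(\xi)^2}.\tag{14}$$

Hence $\Psi'\ne0$ and $k'\ge0$. Moreover, $k'>0$ for the segments with nonconstant $\rho$.

*Step 2. The ends.* Fix $\ell>\operatorname{diam}\Omega$. Since $k'\ge0$ a.e. on $K$, a further countable subdivision lets us assume that all difference quotients of $k|_K$ are at least $-1/(2\ell)$. Extend $k|_K$ anew, affinely across the gaps of $\overline K$ and by constants outside. Then $\Lambda$ is a bi-Lipschitz map of the strip $0\le t\le\ell$ onto itself, so $\xi$ is a Lipschitz function of $x$ there.

Consequently, almost every segment ends outside any prescribed set of zero length. In particular, it ends neither on $\Sigma$ nor at an endpoint of a boundary arc.

We may thus assume that the ends are the points $\gamma(a)$, $a\in I$, of one small smooth arc, parametrized so that $\gamma'=\nu^\perp$. The function $\xi(a)=\xi(\gamma(a))$ is Lipschitz. It maps the set where its derivative is zero or undefined to a null set, so we may assume $\xi'(a)\ne0$ on $I$. All but countably many points of $I$ are accumulation points of $I$, and there identities valid on $I$ can be differentiated.

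The limits of $u$ and $\psi$ along almost every segment equal their boundary traces. To see this, take smooth approximations with summable $W^{1,1}$ errors near the arc. They converge to the trace $\mathcal H^1$-a.e., and by Fubini's theorem they converge uniformly near the end of almost every segment.

*Step 3. The boundary condition.* We show that $u(\gamma(a))=0$ for almost every $a\in I$. On $\Gamma_0$ this is immediate.

On $\Gamma_1$, take a smooth $\zeta\ge0$ supported near an interior point of the arc. By (2), $\int\sigma\cdot\nabla\zeta\,dx\ge0$. This says that the trace of the local stream function is a nondecreasing function $\bar\psi(a)$, and that

$$\int_\Omega\sigma\cdot\nabla\zeta\,dx=\int\zeta\,d\bar\psi.$$

The variations $u\pm tu\zeta$ are admissible for small $t$, and $u^-\zeta$ has zero trace. Hence $\int\sigma\cdot\nabla(u^+\zeta)\,dx=0$. Approximating $u^+$ by nonnegative smooth functions and applying Fatou's lemma, we obtain $u\bar\psi'=0$ a.e. on the arc.

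After another countable subdivision, $\bar\psi(a)=\Psi(\xi(a))+\text{const}$ for almost every $a\in I$. Thus $\bar\psi'=\Psi'\xi'\ne0$ a.e. on $I$, and $u=0$ there.

*Step 4. Curvature.* Since $q=1$ on the segments, we have

$$u(0,\xi(a))+\iota\,d(\xi(a))\cdot\big(\gamma(a)-(0,\xi(a))\big)=0\quad\text{a.e. on }I.$$

Differentiate this identity, using $\partial_2u(0,\xi)=\iota d_2$ and $d'\perp\gamma-(0,\xi)$. The result is $d\cdot\gamma'=0$, so $d(\xi(a))=\nu(a)$. Differentiating this last equality and $\gamma_2=\xi+k(\xi)\gamma_1$ gives

$$\kappa=\frac{k'\xi'}{1+k^2},\qquad\xi'(1+k'\gamma_1)=\sqrt{1+k^2}.$$

Hence $\xi'>0$, and $\kappa$ has the sign of $k'$. By Step 1, this proves the claim. $\square$

**Remark 4.1.** The proof uses no information near $\Sigma$. It therefore also applies to singular solutions with point wells for $p\le2$, provided they have finite energy away from the wells and satisfy the boundary constraints and (2) for variations supported away from the wells.

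We turn to the converse. Fix a probability measure $\lambda\in W^{-1,p'}(R^2)$ carried by a compact set of zero length in the unit disk. For $p>2$ one may take $\lambda=\delta_0$.

**Theorem 4.2.** *Let $\kappa(y_0)>0$, $e=-\nu(y_0)$ and $x_0=y_0+Le$, where $L>0$ is sufficiently small. Put*

$$\langle f,\eta\rangle=-Q\int\eta(x_0+Qz)\,d\lambda(z).$$

*Then, for all sufficiently small $Q>0$, every flux has a transition zone of positive area.*

*Proof.* Choose $L$ so that the disk of radius $3L$ about $x_1=y_0+3Le$ lies in $\Omega$, and so that $\omega=\Omega\cap\{|x-y_0|<L/2\}$ is as in Section 2, with $\kappa\ge\kappa_0>0$ on $\Gamma'$.

Since $f\le0$, the function $\min(u,0)$ is a solution whenever $u$ is. We may therefore assume $u=0$ on $\Gamma$. After changing the signs of $u$ and $\sigma$,

$$\int_\Omega\sigma\cdot\nabla\zeta\,dx=Q\int\zeta(x_0+Qz)\,d\lambda(z)\quad\forall\zeta\in W_0^{1,p}(\Omega),\tag{15}$$

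and $\sigma$ minimizes $\int W^*(\sigma)\,dx$ subject to (15).

*Step 1. The flow concentrates on $[y_0,x_0]$.* Put

$$b_0(z)=\min\{1,(-z\cdot e)^+\}\,\mathbf 1_{\{|z\cdot e^\perp|<1/2\}}\,e.$$

Then $-\operatorname{div}b_0$ is the indicator of a unit square. By the Poincaré inequality and the Hahn–Banach theorem, there is a compactly supported $b_1\in L^{p'}$ with $-\operatorname{div}(b_0+b_1)=\lambda$. The field $(b_0+b_1)((x-x_0)/Q)$, cut off where the strip first meets $\Gamma$, satisfies (15). Therefore

$$\int_\Omega(s+H(s))\,dx\le QL+O(Q^2).$$

Test (15) with $\zeta_0=(L-|x-x_0|)^+$ and $\zeta_1=(3L-|x-x_1|)^+$. In each case the right side is at least $QL-Q^2$. Since $|\tau-\nabla\zeta_i|^2\le2(1-\tau\cdot\nabla\zeta_i)$, we get

$$\int_\Omega\big[H(s)+s|\tau-\nabla\zeta_0|^2+s|\tau-\nabla\zeta_1|^2\big]dx=O(Q^2).\tag{16}$$

As a function of $(x,\tau)$, the sum of the two squares is bounded away from zero outside any neighbourhood of $[y_0,x_0]\times\{e\}$. Thus

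$$\int_\Omega s\,G(x,\tau)\,dx=o(Q)\tag{17}$$

for every bounded continuous $G$ vanishing on that set.

Let $\eta(x)=\eta_0(|x-y_0|)$, where $0\le\eta_0\le1$ is smooth, equals one near zero, and is supported in $[0,L/4)$. Put $\omega'=\Omega\cap\{|x-y_0|<L/4\}$. Choose $\varphi\in C_c^\infty(\omega')$ with $\nabla\eta=\varphi e$ on $[y_0,x_0]$. On this segment $\nabla\eta=\nabla(\eta_0\circ\zeta_0)$. Using (17), and (15) with $\zeta=1-\eta_0\circ\zeta_0$, we find

$$-\int_\omega\sigma\cdot\nabla\eta\,dx=Q+o(Q),\qquad\int_\omega s|\nabla\eta-\varphi\tau|^2dx=o(Q).\tag{18}$$

*Step 2. Regularization.* Suppose that $\operatorname{mes}T=0$ for some fluxes along a sequence $Q\to0$. Put $h(s)=\min\{1,4(s-1)^2\}$. Now $s\ge1$ a.e. where $s\ne0$, and $H(s)\ge c_\delta s$ for $s\ge1+\delta$. Also $sq\le C(s+H(s))$ by (1). Hence (16) gives

$$\int_\omega s\,h(s)\,dx=o(Q),\qquad\int_\omega sq\,dx=O(Q).\tag{19}$$

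For each $Q$, Lemma 2.1 gives $\sigma_\varepsilon\to\sigma$ strongly in $L^{p'}(\omega)$ and $\int s_\varepsilon q_\varepsilon\to\int sq$. Choose $\varepsilon=\varepsilon(Q)<1$ so small that (18) and (19) also hold for the regularized solutions. From now on we use these solutions and omit $\varepsilon$. Since $s\ge1/2$ implies $q\ge1/2$, estimate (8) gives

$$\int_{\omega'\cap\{s\ge1/2\}}|Z|^2dx=O(Q).\tag{20}$$

*Step 3. The speed on the boundary.* Test (3) with $\eta h(s)\max\{-1,\min\{1,u/\delta\}\}$ and let $\delta\to0$. With (6), this gives

$$\int_{\Gamma'}\eta\,s\,h(s)\,d\mathcal H^1\le\int_\omega|\sigma\cdot\nabla(\eta h(s))|\,dx\le C\int_\omega s\,h(s)\,dx+\int_{\omega'}s^2|h'(s)||Z|\,dx.$$

The derivative $h'$ is supported in $[1/2,3/2]$ and satisfies $|h'|^2\le16h$. By (19) and (20), the right side is $o(Q)$.

By (18) and the divergence theorem, $\int_{\Gamma'}\eta s\,d\mathcal H^1\ge Q-o(Q)$. All but $o(Q)$ of this integral comes from the set $\{|s-1|\le1/4\}$. Therefore

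$$\int_{\Gamma'\cap\{s\ge3/4\}}\eta\,d\mathcal H^1\ge\tfrac45Q-o(Q).\tag{21}$$

*Step 4. The contradiction.* Let $\chi$ be smooth and nondecreasing, zero on $[0,1/2]$ and one on $[3/4,\infty)$. By (7), $\operatorname{div}(\chi(s)Z)\ge0$. Multiplying by $\eta$ and using (7) and (21), we obtain

$$\tfrac45\kappa_0Q-o(Q)\le\int_{\Gamma'}\kappa\eta\chi(s)\,d\mathcal H^1\le-\int_\omega\chi(s)Z\cdot\nabla\eta\,dx.\tag{22}$$

By (18) and (20), replacing $\nabla\eta$ by $\varphi\tau$ changes the right side by $o(Q)$.

Put $j(s)=\int_1^s\chi(r)r^{-2}dr$, so that $|j|\le C\sqrt h$. By (6), $\chi(s)Z\cdot\tau=\sigma\cdot\nabla j(s)$. Thus, by (19) and $\int_\omega s\,dx=O(Q)$,

$$-\int_\omega\varphi\chi(s)Z\cdot\tau\,dx=\int_\omega j(s)\,\sigma\cdot\nabla\varphi\,dx=o(Q).$$

This contradicts (22). $\square$

Theorems 4.1 and 4.2 give the criterion announced in the introduction.

**Corollary 4.1.** *For a domain as above and any law satisfying (1), the following are equivalent:*

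1. *$\kappa\le0$ on all boundary arcs;*
2. *for every system of wells, every flux has $\operatorname{mes}T=0$;*
3. *for every system of wells, some flux has $\operatorname{mes}T=0$.*

*In particular, all three hold in every polygon.*

**Corollary 4.2.** *Let $\Gamma_1=\emptyset$, let $\kappa\le0$ on all boundary arcs, and let $f$ be a system of wells. Then the nonconvex functional*

$$\frac1{p'}\int_\Omega|\sigma|^{p'}dx+\frac1p\operatorname{mes}\{\sigma\ne0\}$$

*attains its minimum among fields in $L^{p'}(\Omega)^2$ with $-\operatorname{div}\sigma=f$.*

*Proof.* Take $S(\xi)=\xi^{p-1}$ for $\xi>1$. Then $W^*(b)=|b|$ for $|b|\le1$, and $W^*(b)=|b|^{p'}/p'+1/p$ for $|b|\geq1$. Thus $W^*$ is at most the nonconvex integrand, with equality unless $0<|b|<1$. A flux minimizes $\int W^*(\sigma)\,dx$ and avoids this range a.e. by Corollary 4.1. $\square$

For $p=2$ this is the scalar design functional of Kohn and Strang [14].

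## 5. The case of higher dimensions

Corollary 3.1 does not extend to $m\ge3$, because a bundle of straight streamlines can then widen and narrow again.

**Theorem 5.1.** *Let $m\ge3$ and $S(\xi)=\xi$ for $\xi>1$. There is a flow in a bounded domain $U\subset R^m$, with $u\in C^1(U)$ and $\sigma$ continuous, such that $T$ is a nonempty open set, $\overline T\subset U$, and $s>1$ in $U\setminus\overline T$. No other field forms a flow with the same $u$.*

*Proof.* Near the origin, let $u$ be the signed distance from the hypersurface $x_3=(x_1^2-x_2^2)/2$. Use normal coordinates $(z,t)$, where $z$ lies on the hypersurface and $t=u$. Their Jacobian $J$ is analytic, with $J(z,0)=1$ and $J(0,t)=1-t^2$. The function

$$s=\alpha(1+N|z|^2)/J(z,t)$$

satisfies $\operatorname{div}(s\nabla u)=0$. For large $N$ it has a nondegenerate local minimum, equal to $\alpha$, at the origin.

Take $\alpha<1$ close to one. The component $T$ of $\{s<1\}$ containing the origin is then a small domain with analytic boundary and outer normal $\nu=\nabla s/|\nabla s|$. Moreover, $D^2u\ne0$ on $\partial T$.

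By the Cauchy–Kovalevskaya theorem, there is a harmonic function $v$ near $\partial T$ with $v=u$ and $\nabla v=\nabla u$ on $\partial T$. On this surface

$$D^2v=D^2u-(\Delta u)\,\nu\otimes\nu,\qquad\Delta u=-|\nabla s|\,\nu\cdot\nabla u,\qquad D^2u\,\nabla u=0.$$

Hence $w=(|\nabla v|^2-1)/2$ satisfies

$$w=0,\qquad\partial_\nu w=|\nabla s|(\nu\cdot\nabla u)^2\ge0\qquad\text{on }\partial T.$$

Where $\partial_\nu w=0$, we have $\partial_\nu^2w=\Delta w=|D^2v|^2=|D^2u|^2>0$. By Taylor's formula and compactness, $w>0$ in an outer collar of $\partial T$.

Let $U$ be the union of $\overline T$ and this collar. Take the pair $(u,s\nabla u)$ in $\overline T$ and the pair $(v,\nabla v)$ in the collar. The pressures, their gradients and the fluxes agree on $\partial T$, so this is the required flow.

Any other field forming a flow with this pressure differs from ours by a divergence-free field $b\nabla u$ supported in $\overline T$. Then $bJ$ is independent of $t$, so $b=0$. $\square$
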